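# A Short Proof That the Halting Problem Is Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lathrop (1996) proved that a computable total predicate approximating the Halting Problem can be learned from examples under any distribution. The expected learning time is polynomial in $1/\epsilon$, $1/\delta$, and the $(1-\epsilon/16)$ quantiles of the length and run-time of halting instances. We give a short proof of this theorem, including its high-probability and conditional expected time bounds. Our learner outputs the first cutoff $k$ that accommodates *all* of about $2\epsilon^{-1}\ln k$ fresh examples. An inaccurate cutoff passes this test with probability at most $1/k^2$, and a cutoff beyond the quantiles passes with probability at least $1/\sqrt k$. The theorem follows from these two estimates, without any concentration inequality. The companion theorem on learning with an oracle follows by taking a maximum.

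## 1 INTRODUCTION

How much probability theory is needed to learn the Halting Problem? Lathrop's learner counts the examples that exceed a cutoff, and accepts the cutoff when the count is small enough. Its analysis uses Chernoff bounds in both directions, followed by identities for power sums and series. We show that the counting is unnecessary. If the sample is only logarithmically large, the learner can reject a cutoff on a single failure and still finish in expected polynomial time. The probability of acceptance is then a single power, which can be estimated using $1+t\le e^t$.

### 1.1 ORGANIZATION

Section 2 fixes notation, and Section 3 treats the oracle problem. Sections 4.1 and 4.2 give the learner and the complete proof of the main theorem. Section 4.3 is a supplement that recovers the same conclusions for Lathrop's own algorithms. Section 5 discusses limitations.

### 1.2 BACKGROUND

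We use the model of Valiant (1984) in the form given by Kearns (1990). Positive and negative examples have arbitrary unknown distributions $\mathbf D^+$ and $\mathbf D^-$. Given $\epsilon$ and $\delta$, a learner must, with probability greater than $1-\delta$, output a predicate whose accuracy exceeds $1-\epsilon$ under each distribution. Our predicates never err on negative examples. Our learners call only the routine POS, which returns independent draws from $\mathbf D^+$.

### 1.3 INTUITION

Why should a test that allows no failures ever be passed, when every cutoff may miss some halting programs?

Suppose that cutoff $k$ misses a fraction $f$ of the positive examples. It survives $2\epsilon^{-1}\ln k$ draws with probability roughly $k^{-2f/\epsilon}$. When $f\ge\epsilon$ these probabilities form a convergent series, so by starting near $k=1/\delta$ we are unlikely ever to accept an inaccurate cutoff. When $f\le\epsilon/8$ the series diverges rapidly. Any one round may be unlikely to succeed, but it is overwhelmingly likely that some round between $k/2$ and $k$ does.

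### 1.4 RELATED WORK

The theorems are due to Lathrop (1996), as are the use of time-limited simulation as the hypothesis and the trial of successive cutoffs on fresh examples. We know of no later proof of the full main theorem.

Accuracy alone has an easy classical proof: run a sample of fixed size $N$ to completion and take the largest run-time (Wilks 1941; see also Alamo et al. 2015, Theorem 1). We use this argument in Section 3. Calude and Dumitrescu (2020) also choose a halting cutoff from sampled run-times. Waiting on a fixed sample does not, however, give Lathrop's expected time bound. Put mass $1-\epsilon/16$ on a short, quick instance and the remainder on an instance with run-time $t$. The quantiles stay bounded as $t$ grows, while the expected wait for even one of the $N$ examples to halt is at least $(\epsilon/16)^Nt$.

Testing successive hypotheses for perfect agreement with growing samples goes back to Angluin (1987) and Linial, Mansour and Rivest (1991). The logarithmic sample size and the union bound in 2.B below come from the latter paper (see also Soloveichik 2008). In those settings the learner terminates because some hypothesis is exactly right. Oishi (2007) uses the same test in robust control. Alamo et al. (2015) use the decay of its acceptance probability to argue that it can be unsuitable when no candidate is perfect, and they allow some failures instead. Our contribution is the observation that in Lathrop's setting this decay is slow enough for the simple test to give every part of the theorem.

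## 2 MATHEMATICAL PRELIMINARIES

Following Lathrop, we take $0<\epsilon,\delta<1/2$. An instance $x=\langle\mathcal M,\mathcal I\rangle$ consists of a Turing machine and an input, and is *positive* if the computation halts. Its length is $|x|$ and its run-time is $\#(x)$. The cost conventions are also Lathrop's: a call to POS takes unit time, an example need not be read to its end, and arithmetic on the parameters takes polynomial time.

For $x$ drawn from $\mathbf D^+$, let $l(t)$ and $r(t)$ be the least integers with $\Pr[|x|\le l(t)]\ge t$ and $\Pr[\#(x)\le r(t)]\ge t$. Put

$$q=\max\{\,l(1-\epsilon/16),\ r(1-\epsilon/16)\,\}.$$

This is finite, since every positive instance has finite length and run-time. If $\lambda$ and $\rho$ are the mean length and run-time, Markov's inequality gives $q\le16(\lambda+\rho)/\epsilon$. Our time bounds in terms of $q$ therefore imply the corresponding bounds in terms of the means.

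Let $\mathcal L_k$ be the total program that simulates a given instance for $k$ steps and answers 1 if it has halted, and 0 otherwise. The cutoff $k$ is written in the program in binary. Call $k$ *bad* if $\mathcal L_k$ has accuracy at most $1-\epsilon$ under $\mathbf D^+$.

Say that $x$ *fits* $k$ if $|x|\le k$ and $\#(x)\le k$. This can be decided in time polynomial in $k$, by checking the length first and then simulating. Let $p_k$ be the probability that a positive example fits $k$. The definitions give

$$p_k\le1-\epsilon\quad\text{if $k$ is bad},\qquad\qquad p_k\ge1-\epsilon/8\quad\text{if }k\ge q. \tag{1}$$

## 3 LEARNING WITH AN ORACLE

In the oracle problem, the learner may call ORACLE$(x,S)$. If $x$ is positive, the call takes unit time and writes $\#(x)$ in binary, least significant bit first, on every $S$th tape square. Otherwise it never returns. Examples can be passed directly from POS to ORACLE. Since ordinary simulation could replace the oracle, halting remains undecidable in its presence.

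### 3.1 THE LEARNING ALGORITHM

The learner $\mathcal S_{\mathcal O}$ has three steps:

1. Read $\epsilon$ and $\delta$, and set $N=\lceil\epsilon^{-1}\delta^{-1}\rceil$.
2. Call ORACLE(POS(), 1) $N$ times, and let $K$ be the largest answer.
3. Output $\mathcal L_K$.

### 3.2 PROOF THAT $\mathcal S_{\mathcal O}$ LEARNS WITH THE ORACLE

**Theorem 1** For every $\mathbf D^+$, the learner $\mathcal S_{\mathcal O}$ has these properties:

- **1.A** its output is correct on all negative instances;
- **1.B** the probability that its output has accuracy above $1-\epsilon$ under $\mathbf D^+$ exceeds $1-\delta$;
- **1.C** its running time is polynomial in $\epsilon^{-1}$, $\delta^{-1}$ and the length of its output.

**Proof:**

**1.A** $\mathcal L_K$ answers 1 only after seeing the instance halt. □ (1.A)

**1.B** Let $m$ be the least cutoff that is not bad. The bad cutoffs are exactly those below $m$, and $\Pr[\#(x)<m]\le1-\epsilon$. Hence $\Pr[K<m]\le(1-\epsilon)^N\le e^{-1/\delta}<\delta$. □ (1.B)

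**1.C** The learner compares $N$ numbers, none of them longer than the number $K$ written in its output. □ (1.C)

### 3.3 A BOOLEAN ORACLE

Suppose the oracle reports only whether $\#(x)\le K$ for a given $K$. Start with $K=1$, and for each of the $N$ examples double $K$ until the answer is yes. The final $K$ is at least the sample maximum, and the number of calls is $N+\log_2K$. Thus Theorem 1 holds for this oracle too.

## 4 LEARNING THE CLASSICAL HALTING PROBLEM

We now remove the oracle and prove the main theorem. Its parts are lettered as in Lathrop's paper.

### 4.1 THE LEARNING ALGORITHM

The learner $\mathcal S_{\mathcal H}$ has a single loop:

1. Read $\epsilon$ and $\delta$, and set $k_0=\lceil1/\delta\rceil+1$.
2. In round $k=k_0,k_0+1,\ldots$, draw $n_k=\lceil2\epsilon^{-1}\ln k\rceil$ fresh positive examples. If all of them fit $k$, output $\mathcal L_k$ and stop.

The proof uses only $2\ln k\le\epsilon n_k\le3\ln k$, so a rough evaluation of the logarithm suffices. Round $k$, including any initialization and output, takes time at most $c(k/\epsilon)^d$, where $c$ and $d$ depend only on the machine model.

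### 4.2 PROOF THAT $\mathcal S_{\mathcal H}$ LEARNS THE HALTING PROBLEM

**Theorem 2** For every $\mathbf D^+$, the learner $\mathcal S_{\mathcal H}$ has these properties:

- **2.A** its output is correct on all negative instances;
- **2.B** the probability that it outputs a predicate with accuracy above $1-\epsilon$ under $\mathbf D^+$ exceeds $1-\delta$;
- **2.C** outside an event of probability less than $\delta$, its running time is bounded by a polynomial in $\epsilon^{-1}$, $\delta^{-1}$ and $q$;
- **2.D** conditioned on that event (if it has positive probability), its expected running time is also bounded by a polynomial in $\epsilon^{-1}$, $\delta^{-1}$ and $q$;
- **2.E** it stops with probability one.

The polynomials do not depend on $\mathbf D^+$. Together, 2.C and 2.D bound the unconditional expected time.

**Proof:** Let $K$ be the last round, with $K=\infty$ if the learner never stops. Once reached, round $k$ is the last with probability $a_k=p_k^{\,n_k}$. Since $1-\epsilon\le e^{-\epsilon}$ and $1-\epsilon/8\ge(1+\epsilon/6)^{-1}\ge e^{-\epsilon/6}$, the inequalities (1) give

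$$a_k\le\frac1{k^2}\quad\text{if $k$ is bad},\qquad\qquad a_k\ge\frac1{\sqrt k}\quad\text{if }k\ge k_1:=\max\{q,k_0\}. \tag{2}$$

Let $j\ge k_1$ and $k\ge2j$. The rounds $j+1,\ldots,k$ number at least $k/2$, and each, once reached, is the last with probability at least $1/\sqrt k$. Therefore

$$\Pr[K>k]\ \le\ \Pr[K>j]\,\bigl(1-1/\sqrt k\bigr)^{k/2}\ \le\ \Pr[K>j]\;e^{-\sqrt k/2}. \tag{3}$$

**2.A** This is the same as 1.A. □ (2.A)

**2.B** By (2), the probability of stopping at a bad cutoff is at most

$$\sum_{k\ge k_0}\frac1{k^2}<\frac1{k_0-1}\le\delta.$$

The probability of never stopping is zero, by 2.E below. □ (2.B)

**2.C** Put $k_2=4k_1^2$. By (3) with $j=k_1$, we have $\Pr[K>k_2]\le e^{-k_1}<1/k_1<\delta$. When $K\le k_2$, the running time is at most $k_2\cdot c(k_2/\epsilon)^d$. □ (2.C)

**2.D** Condition on $K>k_2$, and charge in full for the rounds up to $2k_2$. A later round $k+1$ is run only if $K>k$. By (3) with $j=k_2$, the conditional expected time is at most

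$$2k_2\cdot c(2k_2/\epsilon)^d\ +\ c\,\epsilon^{-d}\sum_{k\ge1}(k+1)^d\,e^{-\sqrt k/2}.$$

The series converges, and its sum depends only on $d$. □ (2.D)

**2.E** Let $k\to\infty$ in (3). □ (2.E)

This completes the proof of the main theorem. □ (2)

### 4.3 THE ORIGINAL ALGORITHMS

Lathrop states the two theorems for particular learners, $\mathcal A_{\mathcal H}$ and $\mathcal A_{\mathcal O}$. The arguments above cover them as well, with sample sizes rounded up to integers. Because these learners tolerate some failures, we need one more line, the usual exponential moment estimate (Chernoff 1952). If $F$ counts the failures in $n$ independent trials, each failing with probability $f\ge\epsilon$, then

$$\Pr[F\le n\epsilon/4]\ \le\ 2^{n\epsilon/4}\,\mathbf E[2^{-F}]\ =\ 2^{n\epsilon/4}(1-f/2)^n\ \le\ e^{-n\epsilon/4}. \tag{4}$$

In round $k=1,2,\ldots$, the learner $\mathcal A_{\mathcal H}$ draws $n=32k/(\epsilon\delta)$ examples, and outputs $\mathcal L_k$ if at most $n\epsilon/4$ of them fail to fit $k$. By (1) and (4), it stops at a bad cutoff with probability at most $\sum_{k\ge1}e^{-8k/\delta}=1/(e^{8/\delta}-1)<\delta$. For $k\ge k_1\ge4$, the expected number of failures is at most $n\epsilon/8$. By Markov's inequality, such a round is the last with probability at least $1/2\ge1/\sqrt k$. Thus (3) holds, and the proof of Theorem 2 applies with round cost $c(k/(\epsilon\delta))^d$.

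The learner $\mathcal A_{\mathcal O}$ obtains $n=16/(\epsilon\delta)$ oracle answers and takes $K$ to be the $C$th smallest, where $C=\lceil n(1-\epsilon/4)\rceil$. With $m$ as in 1.B, call an answer a failure if it is at least $m$. A bad $K$ requires at most $n\epsilon/4$ failures, which by (4) has probability at most $e^{-4/\delta}<\delta$. The time bound uses Lathrop's device of interleaving the answers on the tape. Read one bit of each at a time until at least $C$ have ended, and sort those that have. Only $O(n\log(K+2))$ squares of oracle output are read.

## 5 LIMITATIONS

The simplification leaves the scope of the theorems unchanged. The target is known in advance to be the Halting Problem, the hypotheses are only time-limited simulations, and the time bounds involve quantities that depend on the distribution. As Lathrop emphasizes, this is not polynomial learnability in the sense of Kearns.

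We have not optimized the polynomials, and our learners may output larger cutoffs than the original ones. The learner $\mathcal S_{\mathcal H}$ never tries a cutoff below $1/\delta$, and $\mathcal S_{\mathcal O}$ uses the sample maximum where $\mathcal A_{\mathcal O}$ uses a lower order statistic.
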